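# Sharp Limits on the Efficiency of Policy Evaluation from Features and Rewards Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

When the value function is linear in given features, an optimal instrumental variable reduces the asymptotic variance of least-squares temporal difference (LSTD) learning. However, this variable is built from conditional expectations at each state. In this article, we determine how closely its variance can be approached by any estimator that observes only features and rewards. We consider finite chains with discount factor $\gamma$ and a bounded ratio of residual variances between states, and we compute the minimax variance ratio in three classes. 1) Over all chains, LSTD is exactly minimax; for equal residual variances the ratio is $1/(1-\gamma^2)$. 2) Over reversible chains with equal residual variances, the ratio is exactly $(1+1/\sqrt{1-\gamma^2})/2$. It is attained by adding the previous feature vector as an instrument. 3) Over normal transition matrices with eigenvalues in a sector of half-angle $\psi<\pi/2$ at 1, the ratio grows with $H=1/(1-\gamma)$ as $H^{1/2}$ for $\psi<\pi/3$, as $(H\log H)^{1/2}$ for $\psi=\pi/3$, and as $H^{2-\pi/(2\psi)}$ for $\psi>\pi/3$.

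## 1. Introduction

Policy evaluation is the part of reinforcement learning in which a value function is fitted to an observed trajectory. For linear models, the standard batch method is LSTD (Bradtke & Barto, 1996), which uses the current feature vector as an instrumental variable.

Ueno et al. (2008) showed that this choice is not optimal. They derived the instrument of minimum asymptotic variance and called the resulting method gLSTD. The theory was later extended to a general class of estimating functions and to online learning (Ueno et al., 2011). Since gLSTD must learn the expected next feature and the residual variance at each state, they also proposed LSTDc, which only shifts the features by a constant. They further proved that past states are unnecessary in an instrument (their Lemma 4). That proof replaces the instrument by its conditional expectation given the current state, which again requires knowledge of the environment. It is therefore natural to ask how much of the gain of gLSTD survives without such knowledge, and whether the past then becomes useful.

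Later optimality results address different questions. Lower bounds matching temporal difference methods are known for estimating a projected fixed point and for worst-case rates (Mou et al., 2020; Li et al., 2021; Duan & Wainwright, 2022), and for approximation error (Mou et al., 2020; Amortila et al., 2023). Gaps between model-based and model-free methods are known when the dynamics have a given structure (Tu & Recht, 2019; Sun et al., 2019; Cheikhi & Russo, 2024). To our knowledge, the smallest achievable ratio to the variance of gLSTD has not been determined.

In this article, we study this ratio for arbitrary estimators that see states only through their features. This is the linear case of the definition of "model-free" by Sun et al. (2019). It covers LSTD, LSTDc, eligibility traces, and nonlinear instruments learned from the whole history of features and rewards.

Our main results assume an exactly linear discounted value function and a bounded ratio of residual variances. We first show that no such estimator improves the worst case of LSTD over all finite chains (Theorem 1). For reversible chains, one step of history lowers the ratio from order $H$ to order $\sqrt H$, and is exactly optimal when the variances are equal (Theorem 2). For normal transition matrices, which include all random walks on abelian groups, the optimal order changes when the spectral angle passes $60^\circ$ (Theorem 3). A single estimator with lagged instruments attains all these orders. Beyond $45^\circ$, its number of lags must grow with $H$ (Proposition 1).

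## 2. Background

### 2.1. MDPs and Policy Evaluation

A fixed policy in a finite Markov decision process (MDP) induces a transition matrix $P$. We assume that $P$ is irreducible and that the trajectory starts from its stationary distribution $d$. Inner products, norms and the adjoint $P^*$ refer to $L^2(d)$. The chain is *reversible* if $P=P^*$, and *normal* if $PP^*=P^*P$.

Given $s_t$, the pair $(r_{t+1},s_{t+1})$ is drawn from a fixed distribution. We allow random rewards with finite variance, and our lower bounds use Gaussian rewards. Let $V$ be the value function for a discount factor $\gamma\in(0,1)$, and put
$$H:=\frac1{1-\gamma},\qquad \Gamma:=\frac{\gamma^2}{1-\gamma^2}.$$

**Assumption 1.** *$V(s)=\boldsymbol\phi(s)^\top\boldsymbol\theta^*$, where the $m$ features are linearly independent.*

Write $\boldsymbol\phi_t=\boldsymbol\phi(s_t)$, $\boldsymbol x_t=\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1}$ and $\epsilon_t=r_{t+1}-\boldsymbol x_t^\top\boldsymbol\theta^*$. By the Bellman equation, $\epsilon_t$ is a martingale difference sequence. Let $\bar{\boldsymbol x}(s)=\mathbb E[\boldsymbol x_t|s_t=s]$ and $\sigma^2(s)=\mathbb E[\epsilon_t^2|s_t=s]$.

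**Assumption 2.** *For a given $\nu\ge1$, we have $0<\max_s\sigma(s)\le\nu\min_s\sigma(s)$.*

An *environment* $\mathcal E$ is a chain with features and rewards that satisfy both assumptions. The optimal instrument of Ueno et al. (2008) is $\bar{\boldsymbol x}(s_t)/\sigma^2(s_t)$. From $N$ transitions it gives the asymptotic variance $\boldsymbol F^{-1}/N$, where
$$\boldsymbol F=\boldsymbol F(\mathcal E):=\mathbb E\big[\sigma^{-2}(s_t)\,\bar{\boldsymbol x}(s_t)\bar{\boldsymbol x}(s_t)^\top\big].\tag{1}$$

### 2.2. Feature-Based Estimators and Efficiency Loss

An estimator $\hat{\boldsymbol\theta}_N$ is *feature-based* if it is a possibly randomized function of $(\boldsymbol\phi_0,r_1,\dots,r_N,\boldsymbol\phi_N)$. This restriction is natural for large unstructured state spaces, in which states are rarely visited twice.

To exclude estimators that merely guess one parameter value, we use the customary local perturbations. Let $u_t$ be a bounded random variable, drawn along with $(r_{t+1},s_{t+1})$ from a fixed distribution given $s_t$, such that $\mathbb E[u_t|s_t]=\bar{\boldsymbol x}(s_t)^\top\boldsymbol e$ for some vector $\boldsymbol e$. Let $\tau_N=O(N^{-1/2})$. Adding $\tau_Nu_t$ to the reward preserves Assumption 1, with parameter $\boldsymbol\theta_N=\boldsymbol\theta^*+\tau_N\boldsymbol e$. We define the *efficiency loss* as
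$$\rho(\hat{\boldsymbol\theta},\mathcal E):=\sup\ \limsup_{N\to\infty}\ \mathbb E\min\left\{M,\ \frac{N\,[\boldsymbol v^\top(\hat{\boldsymbol\theta}_N-\boldsymbol\theta_N)]^2}{\boldsymbol v^\top\boldsymbol F^{-1}\boldsymbol v}\right\},\tag{2}$$
where the supremum is over perturbations, $\boldsymbol v\ne\boldsymbol 0$ and $M<\infty$.

Suppose that $\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta_N)$ has the same limit $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$ under all perturbations. Then eq. (2) is the smallest $\rho$ with $\boldsymbol\Sigma\preceq\rho\boldsymbol F^{-1}$. It is thus the factor by which the estimator needs more samples than gLSTD.

For a class $\mathcal C$ of environments, the *minimax loss* is
$$\rho^*(\mathcal C):=\inf_{\hat{\boldsymbol\theta}\text{ feature-based}}\ \sup_{\mathcal E\in\mathcal C}\rho(\hat{\boldsymbol\theta},\mathcal E).$$
Our classes fix $\gamma$ and $\nu$, but not the numbers of states and features.

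All our minimax lower bounds come from one construction. Take a chain $P$, a scalar feature $\phi\ne0$, and a function $u$ with
$$\mathbb E[u(s_0,s_1)\,|\,s_0]=((I-\gamma P)\phi)(s_0).\tag{3}$$
Let $\varsigma_t\in[1,\nu]$ be a fixed function of $(\phi_t,\phi_{t+1})$. For the two-sided stationary chain, put
$$i_{jk}:=\mathbb E\Big[\varsigma_0^{-2}\,\mathbb E[u(s_0,s_1)\,|\,\phi_{-j},\dots,\phi_k]^2\Big],\qquad j\ge0,\ k\ge1.$$

For $0<\delta<1$, define the environment $\mathcal E_\delta$ as follows. With probability $1-\delta$, it moves according to $P$ and gives a reward drawn from $\mathcal N(0,\varsigma_t^2)$. Otherwise it *resets*: the state is redrawn from $d$, and the reward is drawn from $\mathcal N(0,1)$. Both assumptions hold, with $\theta^*=0$. Resets preserve reversibility and normality.

**Lemma 1.** *Every feature-based estimator satisfies*
$$\rho(\hat\theta,\mathcal E_\delta)\ \ge\ \frac{F(\mathcal E_\delta)}{\delta\|\phi\|^2+\sum_{j\ge0,\,k\ge1}\delta^2(1-\delta)^{j+k}\,i_{jk}}.\tag{4}$$

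**Proof** We use two standard facts about a scalar i.i.d. model that is differentiable in quadratic mean at $0$.

- A measurable function of the observation also gives such a model. Its score is the conditional expectation of the original score (van der Vaart, 1998, Section 25.5.2).
- Suppose the Fisher information is $\mathcal I>0$, and let $\ell\ge0$ be a nondecreasing function of the absolute value. For any estimators based on $n$ observations, the supremum over finite sets $U$ of $\liminf_n\max_{h\in U}\mathbb E_{h/\sqrt n}\,\ell(\sqrt n\hat\theta-h)$ is at least $\int\ell\,d\mathcal N(0,1/\mathcal I)$ (van der Vaart, 1998, Theorem 8.11).

Let $u_t=u(s_t,s_{t+1})$ on ordinary steps and $u_t=\phi_t-\gamma\mathbb E_d\phi$ on resets. By eq. (3), adding $\theta u_t$ to the rewards gives the value function $\theta\phi$.

Reveal the reset times to the estimator. The trajectory then splits into i.i.d. cycles, whose length $L$ is geometric with mean $1/\delta$. Given its states, a cycle is a Gaussian shift model, and $\mathbb EL<\infty$. The complete cycle is therefore differentiable in quadratic mean.

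Put $\varsigma_t=1$ on resets. At $\theta=0$, the variables $r_{t+1}/\varsigma_t$ are i.i.d. standard normal and independent of the states, and $\varsigma_t$ is observed. Hence the information in an observed cycle is
$$\mathcal I=\mathbb E\sum_{t<L}\varsigma_t^{-2}\,\mathbb E[u_t\,|\,L,\phi_0,\dots,\phi_{L-1}]^2.$$
The last step contributes $\|\phi-\gamma\mathbb E_d\phi\|^2\in(0,\|\phi\|^2]$. Indexing the other steps by $j=t$ and $k=L-1-t$ shows that $\delta\mathcal I$ is at most the denominator of eq. (4).

Fix $1<\kappa<1/\delta$. With probability tending to one, regardless of $\theta$, the first $n$ cycles contain $N=\lfloor\kappa n\rfloor$ transitions. Apply the second fact with $\ell(y)=\min\{M,\kappa Fy^2\}$ and let $M\to\infty$. This gives $\rho\ge\kappa F/\mathcal I$. Finally, let $\kappa\uparrow1/\delta$. (Q.E.D.)

The bound holds even for an estimator that knows $P$ and the family of reward distributions. Only the realized states are hidden from it.

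## 3. Main Results

We first describe the estimator that attains our bounds. It is two-stage least squares with lagged instruments, a classical device in time series analysis (see Hansen, 1985). We call it hLSTD($T$), where "h" stands for history. It needs neither the states nor the transition probabilities, and hLSTD(0) coincides with LSTD.

**Algorithm 1** hLSTD($T$). All sums run over $T\le t<N$, and $+$ denotes the pseudoinverse.

> // Stack the recent features
> $\boldsymbol Z_t\leftarrow(\boldsymbol\phi_t^\top,\dots,\boldsymbol\phi_{t-T}^\top)^\top$
> // Predict the input from them
> $\hat{\boldsymbol z}_t\leftarrow[\sum\boldsymbol x_t\boldsymbol Z_t^\top][\sum\boldsymbol Z_t\boldsymbol Z_t^\top]^{+}\boldsymbol Z_t$
> // Use the prediction as the instrument
> Return $[\sum\hat{\boldsymbol z}_t\boldsymbol x_t^\top]^{+}[\sum\hat{\boldsymbol z}_tr_{t+1}]$

Its analysis reduces to a scalar problem. For a real function $f$ of the state, write $f_t=f(s_t)$. Let $J_T(f)$ be the squared norm of the $L^2$ projection of $f_0-\gamma f_1$ on the span of $f_0,\dots,f_{-T}$.

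**Lemma 2.** *Suppose that $\|(I-\gamma P)f\|^2\le\rho_0J_T(f)$ for all $f$. Then, for any features, the loss of hLSTD($T$) is at most*
$$K_\nu(\rho_0):=\left(\frac{\nu+\nu^{-1}}2\sqrt{\rho_0}+\frac{\nu-\nu^{-1}}2\sqrt{\rho_0-1}\right)^2\le\nu^2\rho_0.\tag{5}$$
*For one feature $\phi$ and constant $\sigma$, the loss equals $\|(I-\gamma P)\phi\|^2/J_T(\phi)$.*

**Proof** Let $\boldsymbol z_t$ be the population projection of $\boldsymbol x_t$ on $\boldsymbol Z_t$. Put $\boldsymbol A=\mathbb E[\boldsymbol z_t\boldsymbol z_t^\top]$ and $\boldsymbol M=\mathbb E[\sigma^2(s_t)\boldsymbol z_t\boldsymbol z_t^\top]$. Both are nonsingular, since $J_0(f)\ge(1-\gamma)^2\|f\|^2$.

The vector $\boldsymbol Z_t$ takes finitely many values, so its sample Gram matrix eventually has the population null space. The regression coefficients in Algorithm 1 therefore converge. By the martingale central limit theorem, the estimator has limiting covariance $\boldsymbol A^{-1}\boldsymbol M\boldsymbol A^{-1}$. A perturbation adds the martingale differences $\tau_N(u_t-\boldsymbol x_t^\top\boldsymbol e)$ to the residuals, which does not change the limit. This proves the last statement.

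It remains to show $\boldsymbol F\preceq K_\nu(\rho_0)\boldsymbol A\boldsymbol M^{-1}\boldsymbol A$. Fix $\boldsymbol v\neq\boldsymbol 0$, and put $y=\boldsymbol v^\top\boldsymbol z_t$ and $g=\boldsymbol v^\top\bar{\boldsymbol x}(s_t)$. Then $\mathbb E[yg]=\|y\|^2\ge J_T(\boldsymbol v^\top\boldsymbol\phi)$. The cosine $k$ of the angle between $y$ and $g$ is thus at least $\rho_0^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\frac{\boldsymbol v^\top\boldsymbol F\boldsymbol v}{\boldsymbol v^\top\boldsymbol A\boldsymbol M^{-1}\boldsymbol A\boldsymbol v}\le\frac{\|\sigma y\|^2\,\|g/\sigma\|^2}{\mathbb E[yg]^2}.$$

The right side is unchanged if we rescale so that $\|y\|=\|g\|=1$ and $\sigma^2\in[1/\nu,\nu]$. Then
$$\|\sigma y\|\,\|g/\sigma\|\le\tfrac12\mathbb E[\sigma^2y^2+\sigma^{-2}g^2]\le\frac{\nu+\nu^{-1}}2+\frac{\nu-\nu^{-1}}4\,\mathbb E|y^2-g^2|.$$
We have $\mathbb E|y^2-g^2|\le\|y-g\|\|y+g\|=2\sqrt{1-k^2}$. Dividing by $k$ and squaring gives eq. (5). (Q.E.D.)

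Without a restriction on the chain, the worst case of LSTD cannot be improved.

**Theorem 1.** *Over all environments, the minimax loss is*
$$\rho_{\rm all}=\frac{\big((1+\gamma)\nu+(1-\gamma)/\nu\big)^2}{4(1-\gamma^2)},\tag{6}$$
*and it is attained by LSTD.*

The proof is in Appendix A. As $\gamma\to0$, eq. (6) becomes the classical Kantorovich bound on the inefficiency of ordinary least squares (Watson, 1955). For $\nu=1$, it equals the constant $1/(1-\gamma^2)$ familiar from the approximation analysis begun by Tsitsiklis and Van Roy (1997). The upper bound rests on the same contraction property.

In a reversible chain, the previous feature has the same conditional mean as the next one, so it is a noisy observation of the quantity that gLSTD must learn. Reversibility is known to make TD learning a gradient method (Ollivier, 2018). The next theorem gives its value for variance reduction.

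**Theorem 2.** *Over reversible environments with $\nu=1$, the minimax loss is*
$$\rho_{\rm rev}=\frac12\left(1+\frac1{\sqrt{1-\gamma^2}}\right),\tag{7}$$
*and it is attained by hLSTD(1). For general $\nu$, the minimax loss is at least $\rho_{\rm rev}$, and hLSTD(1) has loss at most $K_\nu(\rho_{\rm rev})\le\nu^2\rho_{\rm rev}$. In contrast, LSTD and LSTDc have worst-case loss at least $\rho_{\rm all}$ even over reversible environments.*

The proof is in Appendix B. For $\nu=1$, neither further lags nor nonlinear processing can lower eq. (7).

We next consider chains with complex eigenvalues. For $0\le\psi<\pi/2$, let
$$\Sigma_\psi:=\{w\in\mathbb C\setminus\{0\}:|\arg w|\le\psi\}.$$
Let $\mathcal C_\psi$ be the class of environments in which $P$ is normal and $1-\zeta\in\Sigma_\psi$ for every eigenvalue $\zeta\ne1$. The angle $\psi$ limits how fast a slow mode can oscillate relative to its decay. The class $\mathcal C_0$ is the reversible class.

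**Theorem 3.** *Define*
$$R_\psi(H):=\begin{cases}H^{1/2}&(\psi<\pi/3),\\ (H\log H)^{1/2}&(\psi=\pi/3),\\ H^{2-\pi/(2\psi)}&(\psi>\pi/3).\end{cases}\tag{8}$$
*There are positive constants $c$, $C$ and $H_0$, depending only on $\psi$, such that for $H\ge H_0$,*
$$c\,R_\psi(H)\le\rho^*(\mathcal C_\psi)\le C\nu^2R_\psi(H).$$
*The upper bound is attained by hLSTD($T$) with $T=\lceil2H\log H\rceil$, which does not depend on $\psi$.*

The proof is in Appendix C. The upper bound uses a fractional difference of the feature sequence as the instrument. The lower bound spreads the eigenvalues according to harmonic measure on the boundary of the sector. This leaves all autocorrelations of the feature unchanged, while making the next feature more predictable from the hidden state.

Normality cannot be omitted, because the chains used in Theorem 1 have only real eigenvalues. The examples for Theorem 3 are random walks, which yields the following Corollary.

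**Corollary 1.** *Fix $n\ge3$ and $\nu$. Consider the environments whose chain is a random walk on the group $\mathbb Z_n^K$, with $K$ arbitrary. As $H\to\infty$, the minimax loss has order $H^{1/2}$ for $n\le5$, order $(H\log H)^{1/2}$ for $n=6$, and order $H^{(n-4)/(n-2)}$ for $n\ge7$.*

**Proof** Such a walk is normal, and its eigenvalues are convex combinations of $n$th roots of unity. The environment therefore belongs to $\mathcal C_\psi$ with $\psi=\pi/2-\pi/n$. For this angle, the examples of Appendix C can be taken on $\mathbb Z_n^K$. (Q.E.D.)

A second critical angle decides whether a short history is enough for hLSTD.

**Proposition 1.** *If $\psi<\pi/4$, hLSTD(1) has loss at most $\nu^2\sqrt{2H}/\cos2\psi$ on $\mathcal C_\psi$. If $\psi>\pi/4$ and $T$ is fixed, the worst-case loss of hLSTD($T$) on $\mathcal C_\psi$ is at least $c_{\psi,T}H$ for all large $H$, with $c_{\psi,T}>0$.*

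The proof is in Appendix D.

## 4. A Four-State Example

The extremal chains for Theorems 1 and 2 have four states. Let $\varpi$ be the distribution on $\{-1,1\}$ with mean $\gamma$. For $0<\beta<1$, define
$$Q(y,y'):=\beta\,\mathbb 1\{y'=y\}+(1-\beta)\varpi(y').$$
This kernel is invertible and is reversible with respect to $\varpi$. It maps the function $y-\gamma$ to $\beta(y-\gamma)$.

The state is $(\phi_t,h_t)\in\{-1,1\}^2$. The first coordinate is the only feature, so $h_t$ is hidden. A transition is generated by
$$\xi_t\sim Q(h_t,\cdot),\qquad\phi_{t+1}=\xi_t\phi_t,\qquad h_{t+1}\sim Q(\xi_t,\cdot).\tag{9}$$
Since $\varpi(h)Q(h,\xi)Q(\xi,h')$ is symmetric in $h$ and $h'$, the chain is reversible, with $d(\phi,h)=\varpi(h)/2$.

The sequence $\dots,\xi_{t-1},h_t,\xi_t,h_{t+1},\dots$ is a Markov chain with kernel $Q$, independent of $\phi_0$. Consequently,
$$\begin{aligned}\mathbb E[x_t\,|\,s_t]&=\phi_t\{1-\gamma^2-\gamma\beta(h_t-\gamma)\},\\ \mathbb E[x_t\,|\,\phi_t,\phi_{t-1},\dots]&=\phi_t\{1-\gamma^2-\gamma\beta^2(\xi_{t-1}-\gamma)\}.\end{aligned}\tag{10}$$
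Their second moments are $(1-\gamma^2)^2(1+\Gamma\beta^2)$ and $(1-\gamma^2)^2(1+\Gamma\beta^4)$. The second line is linear in $\phi_t$ and $\phi_{t-1}=\phi_t\xi_{t-1}$. With standard normal rewards, Lemma 2 thus gives the losses
$$\text{LSTD: }\ 1+\Gamma\beta^2,\qquad\text{hLSTD(1): }\ \frac{1+\Gamma\beta^2}{1+\Gamma\beta^4}.\tag{11}$$

We also have $\mathbb E[x_t]=\mathbb E[\epsilon_t^2\phi_t]=0$. The optimal shift of Ueno et al. (2008, eq. (23)) is therefore zero, and LSTDc has the same asymptotic variance as LSTD.

*Table 1. Asymptotic variance relative to gLSTD for $\gamma=0.99$, calculated from eq. (11). The first row is the worst case for hLSTD(1).*

| $\beta^2$ | LSTD and LSTDc | hLSTD(1) |
|---|---|---|
| 0.1236 | 7.09 | 4.04 |
| 0.5 | 25.63 | 1.92 |
| 0.9 | 45.33 | 1.11 |

For Theorem 1 we use the *forgetful* version of eq. (9), in which $h_{t+1}$ is drawn independently from $\varpi$. The pairs $(h_t,\xi_t)$ are then i.i.d. The state still predicts the next sign change, but the feature history reveals nothing about $h_t$. The eigenvalues of this chain are $1,\gamma,0,0$.

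## 5. Conclusion

We have determined how much of the efficiency of the optimal instrument can be guaranteed from features and rewards alone, for an exactly linear discounted value function and a bounded variance ratio. Over all chains, LSTD already gives the best guarantee. Over reversible chains, one lag takes the square root of the order of the loss. Over normal chains, that order persists for spectral angles below $60^\circ$ and then grows. Thus past observations, which are redundant when the optimal instrument is known, can save a factor of order $\sqrt H$ in samples when it is not.

Our results are asymptotic in the sample size. We have not determined the exact constant for reversible chains with $\nu>1$, nor the constants in Theorem 3. Finite-sample bounds and the average reward case also remain to be studied.

## A. Proof of Theorem 1: Arbitrary Chains

**Upper bound.** For $\|f\|=1$, put $c_k=\langle f,P^kf\rangle$ and $a=1-\gamma c_1$. Then
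$$J_0(f)=a^2,\qquad\|(I-\gamma P)f\|^2=a^2+\gamma^2(\|Pf\|^2-c_1^2).\tag{12}$$
The identity $a^2-(1-\gamma^2)(1-c_1^2)=(\gamma-c_1)^2$ gives
$$\gamma^2(1-c_1^2)\le\Gamma a^2.\tag{13}$$
Since $\|Pf\|\le1$, Lemma 2 applies with $T=0$ and $\rho_0=1+\Gamma$. We have $K_\nu(1+\Gamma)=\rho_{\rm all}$.

**Lower bound.** Take the forgetful chain. Let $\varsigma_t=\varsigma(\xi_t)$, with $\varsigma(1)=\nu$ and $\varsigma(-1)=1$. Put $u=\phi_0U$, where
$$U=1-\gamma^2+b_1(h_0-\gamma)+b_2(\xi_0-\gamma).$$
Then
$$\begin{aligned}\mathbb E[U|h_0]&=1-\gamma^2+(b_1+\beta b_2)(h_0-\gamma),\\ \mathbb E[U|\xi_0]&=1-\gamma^2+(\beta b_1+b_2)(\xi_0-\gamma).\end{aligned}$$
Because $\beta<1$, these can be any two functions with mean $1-\gamma^2$. Choose the first so that eq. (3) holds. Choose the second to be $(1-\gamma^2)\varsigma_0^2/\mathbb E\varsigma_0^2$. Since the pairs $(h_t,\xi_t)$ are independent, $i_{jk}=(1-\gamma^2)^2/\mathbb E\varsigma_0^2$ for all $j$ and $k$.

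As $\delta\to0$ and then $\beta\to1$, $F(\mathcal E_\delta)$ tends to $\mathbb E[(1-\gamma\xi_0)^2/\varsigma_0^2]$. Direct calculation gives
$$\mathbb E\varsigma_0^2=\frac{(1+\gamma)\nu^2+1-\gamma}2,\qquad\mathbb E\frac{(1-\gamma\xi_0)^2}{\varsigma_0^2}=\frac{1-\gamma^2}{\nu^2}\,\mathbb E\varsigma_0^2.$$
Lemma 1 yields $\rho^*\ge(\mathbb E\varsigma_0^2)^2/(\nu^2(1-\gamma^2))=\rho_{\rm all}$. (Q.E.D.)

## B. Proof of Theorem 2: Reversible Chains

**Upper bound.** We keep the notation of eq. (12). If $c_1^2=1$, the two quantities there are equal. Otherwise, reversibility gives
$$c_2-c_1^2=\|Pf\|^2-c_1^2=\alpha(1-c_1^2)\quad\text{for some }\alpha\in[0,1].$$
The variable $f_{-1}-c_1f_0$ is orthogonal to $f_0$ and has squared norm $1-c_1^2$. Its inner product with $f_0-\gamma f_1$ is $-\gamma(c_2-c_1^2)$. With $g=\gamma^2(1-c_1^2)/a^2$, we obtain
$$\frac{\|(I-\gamma P)f\|^2}{J_1(f)}=\frac{1+g\alpha}{1+g\alpha^2}\le\frac{1+\sqrt{1+g}}2.\tag{14}$$

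To verify the inequality, let $\rho$ denote its right side. Then $\rho(1+g\alpha^2)-(1+g\alpha)=g\rho\,(\alpha-1/(2\rho))^2$. By eq. (13), $g\le\Gamma$. Lemma 2 now applies with $\rho_0=\rho_{\rm rev}$.

**Lower bound.** Take the chain (9) with $\varsigma_t=1$. We choose $u=\phi_0U(h_0,\xi_0)$ so that
$$\mathbb E[U(h_0,\xi_0)\,|\,\xi_{-1},\xi_0]=\mathbb E[1-\gamma\xi_0\,|\,\xi_{-1}].\tag{15}$$
For each value of $\xi_0$, this is a $2\times2$ linear system with entries $Q(\xi_{-1},h)Q(h,\xi_0)/Q^2(\xi_{-1},\xi_0)$. Its matrix is $Q$ multiplied on both sides by positive diagonal matrices, so a solution exists.

Averaging eq. (15) given $\xi_{-1}$ shows that $Q$ annihilates the function $h\mapsto\mathbb E[U-(1-\gamma\xi_0)\,|\,h_0=h]$. Since $Q$ is invertible, eq. (3) holds.

Given the entire feature sequence, the distribution of $h_0$ depends only on $\xi_{-1}$ and $\xi_0$. The conditional mean of $u$ given that sequence is therefore the second line of eq. (10). By Jensen's inequality, $i_{jk}\le(1-\gamma^2)^2(1+\Gamma\beta^4)$. Letting $\delta\to0$ in Lemma 1 gives
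$$\rho^*\ge\frac{1+\Gamma\beta^2}{1+\Gamma\beta^4}.$$
For $\beta^2=1/(2\rho_{\rm rev})$, the right side equals $\rho_{\rm rev}$.

**LSTD and LSTDc.** Use the chain (9) with rewards $\mathcal N(0,\varsigma(\xi_t)^2)$, where $\varsigma$ is as in Appendix A. The optimal shift is again zero, so both estimators have limiting variance $\mathbb E\varsigma_0^2/(1-\gamma^2)^2$. As $\beta\to1$, $F$ has the same limit as in Appendix A. Their product tends to $\rho_{\rm all}$. (Q.E.D.)

## C. Proof of Theorem 3: Normal Chains

Throughout, $c$ and $C$ denote positive constants depending only on $\psi$, and $H$ is sufficiently large.

### C.1. The Upper Bound

If $\psi\le\pi/4$, we enlarge it to $7\pi/24$, which does not change $R_\psi$. We may thus assume $p:=\pi/(2\psi)\in(1,2)$.

Let $\|f\|=1$, with $c_k$ and $a$ as in Appendix A. Note that $1/H\le a\le2$ and $1-c_1\le2a$. By normality, there is a probability measure $\mu_f$ on the spectrum of $P$ such that
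$$c_k=\int\zeta^k\,d\mu_f,\qquad\|(I-\gamma P)f\|^2=\int|1-\gamma\zeta|^2\,d\mu_f.$$

**The instrument.** Put $w=1-\gamma\zeta$. On the closed unit disk, $1/H\le|w|\le2$. On the spectrum, $w\in\Sigma_\psi$. Define
$$q(\zeta):=w^{p-1}-w/4.$$
If $\vartheta=\arg w\in[-\psi,\psi]$, then $\cos p\vartheta\ge0$. Also $|w|^p\ge|w|^2/2$. Hence
$$\operatorname{Re}(qw)\ge\frac{|w|^2}4\big\{\cos p\vartheta+(\cos p\vartheta-\cos2\vartheta)\big\}\ge2c|w|^2.$$
The last step holds because the two terms in braces are nonnegative and never vanish together.

The nonconstant Taylor coefficients of $(1-\zeta)^{p-1}$ have absolute sum one. The Taylor polynomial $\tilde q=\sum_{k\le T}q_k\zeta^k$ thus differs from $q$ by at most $\gamma^T\le H^{-2}$ on the disk. It follows that $\operatorname{Re}(\tilde qw)\ge c|w|^2$ on the spectrum, and that $|\tilde q|\le C|w|^{p-1}$ on the disk.

For $z=\sum_{k\le T}q_kf_{-k}$, we obtain
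$$c\,\|(I-\gamma P)f\|^2\le\int\operatorname{Re}(\tilde qw)\,d\mu_f=\mathbb E[z(f_0-\gamma f_1)]\le\|z\|\sqrt{J_T(f)}.$$
Since $J_T(f)\ge a^2$,
$$\|(I-\gamma P)f\|^2/J_T(f)\le\|z\|/(ca).\tag{16}$$

**Its variance.** The sector condition gives
$$1-c_k\le k\int|1-\zeta|\,d\mu_f\le\frac{k(1-c_1)}{\cos\psi}\le Cka.$$
Let $G$ be the spectral measure of the stationary sequence $f_t$ on $[-\pi,\pi]$, so that $1-c_k=\int(1-\cos k\omega)\,dG$. For $0<y\le|\omega|\le\pi$, the average of $1-\cos k\omega$ over $1\le k\le\lceil2\pi/y\rceil$ is at least $1/2$. Therefore $G(|\omega|\ge y)\le Ca/y$.

Using $|1-\gamma e^{i\omega}|\le a+|\omega|$, we find
$$\|z\|^2\le C\int(a+|\omega|)^{2p-2}dG\le C\Big(a^{2p-2}+a\int_a^\pi y^{2p-4}dy\Big).$$
This is at most $Ca$ for $p>3/2$, at most $Ca\log(2\pi/a)$ for $p=3/2$, and at most $Ca^{2p-2}$ for $p<3/2$. As $a\ge1/H$, the right side of eq. (16) is at most $CR_\psi(H)$. Lemma 2 completes the upper bound.

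### C.2. Random Walks with Prescribed Eigenvalues

Fix $n\ge3$ with $\psi\le\pi/2-\pi/n$, and put $\vartheta_j=2\pi j/n$. For $w\in\Sigma_\psi$, let
$$R=\frac{\operatorname{Re}w}{1-\cos\vartheta_1},\qquad D=-\frac{\operatorname{Im}w}{\sin\vartheta_1}.$$
Then $|D|/R\le\tan\psi\tan(\pi/n)\le1$. Let $P_w$ be the time-one transition matrix of the continuous-time walk on $\mathbb Z_n$ that jumps by $\pm1$ at rates $(R\pm D)/2$.

With $\chi(x)=e^{2\pi ix/n}$, the character $\chi^j$ has eigenvalue $e^{-w_{(j)}}$, where
$$w_{(j)}=R(1-\cos\vartheta_j)-iD\sin\vartheta_j.$$
We have $w_{(1)}=w$. For $0<j<n$ we have $w_{(j)}\in\Sigma_\psi$, since $|\cot(\vartheta_j/2)|\le\cot(\pi/n)$.

A product of independent such walks, with or without resets, is an irreducible random walk on $\mathbb Z_n^K$. The sector is closed under addition and contains the positive reals. Hence the nontrivial eigenvalues of this walk have the form $e^{-x-iy}$ with $x+iy\in\Sigma_\psi$. They satisfy
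$$|\tan\arg(1-e^{-x-iy})|\le\frac{|y|}{e^x-1}\le\tan\psi.$$
All these chains are therefore allowed in $\mathcal C_\psi$.

**Lemma 3.** *Let $W$ be a random element of $\Sigma_\psi$ with $\mathbb E|W|^{-1}<\infty$. Put $c_k=\operatorname{Re}\mathbb Ee^{-|k|W}$. Put $b_k=c_{k+1}-c_1c_k$ for $k\ge0$, and $b_k=0$ for $k<0$. Suppose that, for some $B\ge0$, every finitely supported real sequence $(y_k)_{k\in\mathbb Z}$ satisfies*
$$\Big(\sum_ky_kb_k\Big)^2\le B^2\sum_{k,l}y_ky_lc_{k-l}.\tag{17}$$
*Then*
$$\rho^*(\mathcal C_\psi)\ge\frac{\mathbb E|1-\gamma e^{-W}|^2}{(1-\gamma c_1+B)^2},$$
*and this holds already over random walks on $\mathbb Z_n^K$ with $\sigma=1$.*

**Proof** Draw i.i.d. copies $W_1,W_2,\dots$ of $W$, and put $\zeta_l=e^{-W_l}$. Let $X^l_t$ be independent stationary walks with matrices $P_{W_l}$. Let $P$ be the product of the first $K$ of them. Writing $\chi^l_t=\chi(X^l_t)$, define
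$$Y^K_t=\sqrt{\frac2K}\sum_{l\le K}\operatorname{Re}\chi^l_t,\qquad v^K=\sqrt{\frac2K}\sum_{l\le K}\operatorname{Re}\frac{(\zeta_l-c_1)(\chi_0^l-\bar\zeta_l\chi_1^l)}{1-|\zeta_l|^2}.$$
We condition on the $W_l$. Since $\mathbb E[\chi_1^l|X_0^l]=\zeta_l\chi_0^l$ and $\mathbb E[\chi_0^l|X_1^l]=\bar\zeta_l\chi_1^l$,
$$\mathbb E[v^K|s_0]=((P-c_1)Y^K)(s_0),\qquad\mathbb E[v^K|s_1]=0.\tag{18}$$

The $l$th summand of $\sqrt Kv^K$ is centered, with second moment
$$\frac{|\zeta_l-c_1|^2}{1-|\zeta_l|^2}\le C(1+|W_l|^{-1}).$$
This is integrable in $W_l$. By the strong law of large numbers, for almost every sequence $(W_l)$, the averaged covariances converge and Lindeberg's condition holds. Likewise, $\|(I-\gamma P)Y^K\|^2\to\mathbb E|1-\gamma e^{-W}|^2$. Fix such a sequence.

For all $j$ and $k$, the vector $(v^K,Y^K_{-j},\dots,Y^K_k)$ then converges in distribution, with second moments, to a centered Gaussian vector $(v,Y_{-j},\dots,Y_k)$. Here $\mathbb E[Y_tY_{t'}]=c_{t-t'}$, and eq. (18) gives $\mathbb E[vY_{-t}]=b_t$. Gaussian conditional expectations are linear, so eq. (17) implies
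$$\|\mathbb E[v\,|\,Y_{-j},\dots,Y_k]\|\le B.$$

The exact value of $Y^K$ might identify the state, so we round it. Given $\varepsilon\in(0,1)$, choose a step function $g$ with finitely many steps and $\|g(Y_0)-Y_0\|<\varepsilon$. Let $\phi=g(Y^K)$ and $e=\phi-Y^K$. Then $\|e\|<\varepsilon$ for large $K$.

The vector $(\phi_{-j},\dots,\phi_k)$ defines a fixed finite partition whose boundaries are null under the Gaussian limit. Also, $(v^K)^2$ is uniformly integrable. Therefore
$$\lim_{K\to\infty}\|\mathbb E[v^K|\phi_{-j},\dots,\phi_k]\|=\|\mathbb E[v\,|\,g(Y_{-j}),\dots,g(Y_k)]\|\le B.$$

Apply Lemma 1 with $\varsigma_t=1$ and
$$u=(1-\gamma c_1)Y_0^K-\gamma v^K+e(s_0)-\gamma e(s_1).$$
By eq. (18), this satisfies eq. (3). We have $\limsup_K i_{jk}\le(1-\gamma c_1+B+2\varepsilon)^2$, and $i_{jk}\le\mathbb Eu^2$ is bounded uniformly in $j$, $k$ and $K$. Moreover,
$$\sqrt{F(\mathcal E_\delta)}\ge\|(I-\gamma P)Y^K\|-2\varepsilon-2\delta(1+\varepsilon).$$
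Let $K\to\infty$ in eq. (4), and then let $\delta,\varepsilon\to0$. (Q.E.D.)

### C.3. The Lower Bound

Put $r_0=1/H$. We use the probability measure $\lambda=(1-\eta([r_0,1]))\,\delta_{r_0}+\eta$ on $[r_0,1]$, where $\delta_r$ denotes a unit mass at $r$ and
$$\eta=\begin{cases}r_0^{3/2}\,\delta_1&(\psi<\pi/3),\\ r_0^{3/2}(\log H)^{-1/2}\,r^{-5/2}\,dr&(\psi=\pi/3),\\ 0&(\psi>\pi/3).\end{cases}$$
In each case $\eta$ has mass at most $1/2$, and
$$\int r\,d\eta\le Cr_0,\qquad\iint\frac{r^2r'^2}{r+r'}\,d\eta(r)\,d\eta(r')\le\pi r_0^3.\tag{19}$$
In the middle case, the second bound follows from $\int_0^\infty r'^{-1/2}(r+r')^{-1}dr'=\pi r^{-1/2}$.

**The eigenvalues.** Draw $r$ from $\lambda$. For $\psi<\pi/3$, let $W=r$. For $\psi\ge\pi/3$, let
$$W=r\,(i\Xi)^{1/p},\qquad p=\pi/(2\psi),$$
where $\Xi$ is an independent standard Cauchy variable. In this case $\arg W=\pm\psi$, and $\mathbb E|W|^{-1}<\infty$ because $p>1$.

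The function $y\mapsto\exp(-kry^{1/p})$ is bounded and analytic in the right half-plane and continuous up to its boundary. The Poisson formula at $y=1$ gives $\mathbb E[e^{-kW}|r]=e^{-kr}$. Thus, in all three cases,
$$c_k=\int e^{-|k|r}\,d\lambda.$$
In particular, $1-c_1\le Cr_0$ and $1-\gamma c_1\le Cr_0$.

**Information in the features.** Put $\varrho=e^{-r_0}$ and $d_k=b_k-\varrho b_{k-1}$. Then $d_k=0$ for $k\le0$. For $k\ge1$, the atom at $r_0$ cancels, and
$$d_k=\int(e^{-r}-c_1)(e^{-r}-\varrho)\,e^{-(k-1)r}\,d\eta.$$
Each of the first two factors is at most $Cr$ in absolute value. Summing a geometric series and using eq. (19), we obtain $\sum_kd_k^2\le Cr_0^3$.

Given $(y_k)$, let $\tilde y_j=\sum_{k\ge j}\varrho^{k-j}y_k$. Then $\sum_ky_kb_k=\sum_j\tilde y_jd_j$, and
$$\sum_{j\in\mathbb Z}\tilde y_j^2=\frac{\sum_{k,l}y_ky_l\varrho^{|k-l|}}{1-\varrho^2}\le\frac2{1-\varrho^2}\sum_{k,l}y_ky_lc_{k-l}.$$
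The inequality holds because $\lambda(\{r_0\})\ge1/2$ and every kernel $e^{-r|k-l|}$ is positive semidefinite. By the Cauchy–Schwarz inequality, eq. (17) holds with $B\le Cr_0$.

**Information in the state.** We have
$$\mathbb E|1-\gamma e^{-W}|^2\ge(1-e^{-\cos\psi})^2\Pr(|W|\ge1).$$
For $\psi<\pi/3$, this probability is $r_0^{3/2}$. Otherwise,
$$\Pr(|W|\ge1)=\int\frac2\pi\arctan(r^p)\,d\lambda\ge\frac12\int r^p\,d\lambda.$$
The last integral is at least $r_0^{3/2}(\log H)^{1/2}$ for $\psi=\pi/3$, and it equals $r_0^p$ for $\psi>\pi/3$.

In every case, the numerator in Lemma 3 is at least $c\,r_0^2R_\psi(H)$, and the denominator is at most $Cr_0^2$. (Q.E.D.)

## D. Proof of Proposition 1: The Number of Lags

For $\psi<\pi/4$, repeat the derivation of eq. (16) with $\tilde q=w$, that is, with $z=f_0-\gamma f_{-1}$. We have $\operatorname{Re}w^2\ge|w|^2\cos2\psi$ and $\|z\|^2=2a-(1-\gamma^2)\le2a$. The first statement follows from Lemma 2.

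For $\psi>\pi/4$, consider the convex cone in $\mathbb R^{T+1}$ generated by the vectors
$$\boldsymbol m(w)=\big(\operatorname{Re}(1-e^{-w})^k\big)_{k=1}^{T+1},\qquad w\in\Sigma_\psi.$$
We claim that $(1,0,\dots,0)$ is an interior point. Otherwise, separation gives a nonzero real polynomial $g(y)=\sum_{k=1}^{T+1}g_ky^k$ with $g_1\le0$ and $\operatorname{Re}g(1-e^{-w})\ge0$ on $\Sigma_\psi$. Letting $w\to0$ along rays, its lowest nonzero coefficient satisfies $g_k\cos k\vartheta\ge0$ for all $|\vartheta|\le\psi$. For $k=1$, this contradicts $g_1\le0$. For $k\ge2$, it fails because $k\psi>\pi/2$.

A neighborhood of this point therefore lies in the convex hull of finitely many points of the cone. For a small fixed $\varepsilon>0$ and all large $H$, that neighborhood contains $(1,H^{-1},\dots,H^{-T})-\varepsilon\boldsymbol m(1)$. Hence there are finitely many $w_l\in\Sigma_\psi$ and weights $\mu_l\ge0$ such that
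$$\sum_l\mu_l\,\boldsymbol m(w_l)=(H^{-1},\dots,H^{-T-1}),\qquad\sum_l\mu_l=O(1/H),$$
with weight at least $\varepsilon/H$ at $w=1$.

On the product of the walks $P_{w_l}$, take standard normal rewards and the feature
$$\phi=\Big(1-\sum_l\mu_l\Big)^{1/2}+\sum_l\sqrt{2\mu_l}\,\operatorname{Re}\chi(X^l).$$
The moment equations give $\mathbb E[\phi_0\phi_k]=\gamma^k$ for $0\le k\le T+1$. The projection of $\phi_1$ on $\phi_0,\dots,\phi_{-T}$ is thus $\gamma\phi_0$, and $J_T(\phi)=(1-\gamma^2)^2\le4/H^2$. On the other hand, $\|(I-\gamma P)\phi\|^2\ge(1-e^{-1})^2\varepsilon/H$. The last statement of Lemma 2 completes the proof. (Q.E.D.)

## References

Amortila, P., Jiang, N., & Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

Bradtke, S., & Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, *22*, 33–57.

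Cheikhi, D., & Russo, D. (2024). On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136.

Duan, Y., & Wainwright, M. J. (2022). Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.

Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *Journal of Econometrics*, *30*, 203–238.

Li, T., Lan, G., & Pananjady, A. (2021). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.

Mou, W., Pananjady, A., & Wainwright, M. J. (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., & Langford, J. (2019). Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *Conference on Learning Theory*.

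Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, *42*, 674–690.

Tu, S., & Recht, B. (2019). The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *Conference on Learning Theory*.

Ueno, T., Kawanabe, M., Mori, T., Maeda, S., & Ishii, S. (2008). A semiparametric statistical approach to model-free policy evaluation. *Proceedings of the 25th International Conference on Machine Learning*.

Ueno, T., Maeda, S., Kawanabe, M., & Ishii, S. (2011). Generalized TD learning. *Journal of Machine Learning Research*, *12*, 1977–2020.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika*, *42*, 327–341.
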